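# What Do Irrelevant-Query Neutrals Buy? An Exponential Separation in Robust Reward Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Crome (Srivastava et al., 2025) trains a reward model on original preference pairs, on counterfactual edits of single causal attributes, and on ties between answers shown under an irrelevant query. Its theory treats only the edits. We determine what each kind of data contributes in the same idealized setting, which is $\ell_1$ interpolation of a quadratic reward in $k$ Boolean causal attributes. The spurious attributes may be arbitrary in number and in distribution.

For uniform causal attributes, the full recipe has worst-case sample complexity $(1+o(1))k^2/2$. Without the ties, or without the original comparisons, this becomes $(3^{3/4}/2)^{k+o(k)}$. Without the edits it is infinite. For edits alone, we characterize the sample complexity of each individual reward, up to polynomial factors, by a half-space depth. An additive reward has a phase transition when its rubrics are passed with probability $3/4$. Above that rate, a model trained without ties can give a nearly maximal score to an answer that fails every rubric.

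## 1 Introduction

A reward model can fit its training data through attributes, such as length, that accompany quality without causing it. These *spurious* attributes are rarely known in advance. Crome addresses this by editing only the *causal* attributes, or rubrics. It also adds *irrelevant-query neutrals*, in which two answers are attached to an unrelated question and labeled as a tie.

The ablations of Srivastava et al. (2025) show that neutrals help. Their recovery theorem, however, makes no use of neutrals, and suggests that a polynomial number of edits is enough by itself. This leads to the following question.

> If nothing is assumed about the spurious attributes, which of Crome's three kinds of data are needed, and how many samples does each one save?

Our contributions are as follows.

1. **A Complete Ablation.** For uniform causal attributes, we find the worst-case sample complexity of all seven combinations of data. Only the full recipe is polynomial (Theorem 4).
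2. **Guarantees Free of Spurious Attributes.** For independent causal attributes, the full recipe recovers an $s$-sparse reward from $O(s\log k)$ pairs, even if the spurious attributes are chosen after the sample is drawn (Theorem 2).
3. **The Price of Edits Alone.** Edits do eventually defeat all spurious attributes. The sample size needed is the reciprocal of an explicit depth, up to polynomial factors (Theorem 3).
4. **A Transition at Pass Rate 3/4.** We describe the hacked model for an additive reward (Theorem 5). This example also shows that Theorem 2 of Srivastava et al. is false as stated.

## 2 Related Works

Our model and estimator are those of Srivastava et al. (2025). Ties under a mismatched prompt appear earlier in RRM (Liu et al., 2024). The closest theory of ties is that of Moya et al. (2026) and the earlier work on tie training that they build on. It concerns log-linear models and ties between answers with equal core features. In our setting causal and spurious attributes interact, and the benefit of a tie comes from combining it with two other kinds of data.

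Counterfactual augmentation has been analyzed in linear models by Joshi and He (2022), and for interventions on a known spurious attribute by Feder et al. (2023). Comparing the norms of an honest and a spurious interpolant is an idea used by Sagawa et al. (2020). We know of no earlier exponential separation due to ties.

Our analysis of edits leads to random convex hulls. Dyer et al. (1992) related random polytopes in the cube to entropy, and Brazitikos and Pafis (2026a) completed a step of their argument. Hayakawa et al. (2023) showed that half-space depth governs when a random hull captures one given point. We need a version in which $k$ coupled points may be chosen freely. Depth and large-deviation probability are known to agree up to polynomial factors for convex bodies (Pafis, 2026) and locally for product measures (Brazitikos and Pafis, 2026b). We prove the Bernoulli version that we need by the same tilting method.

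## 3 Causal Framework for Reward Modeling

### 3.1 Attributes and Rewards

An answer has causal attributes $x\in\{\pm1\}^k$, with $k\ge2$, and spurious attributes $y\in\{\pm1\}^\ell$. The true and learned rewards are

$$R^*(x)=\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j,$$

$$R_b(x,y)=\sum_i\alpha_ix_i+\sum_{i<j}\alpha_{ij}x_ix_j+\sum_{i,j}\gamma_{ij}x_iy_j+B(y).$$

Here $B(y)=\sum_j\beta_jy_j+\sum_{j<j'}\beta_{jj'}y_jy_{j'}$ and $b=(\alpha,\beta,\gamma)$. We identify $\theta$ with $(\theta,0,0)$ and write $s=\|\theta\|_0$.

**Assumption 1.**

1. Every $\theta_i$ is positive. This is automatic if upgrading a rubric always raises the reward.
2. Under the law $\mu$ of $x$, each $x_j$ takes each value with conditional probability at least $\eta\in(0,1/2]$, given the other causal attributes.
3. Editing $x$ leaves $y$ unchanged.

The joint law of $(x,y)$ is otherwise unrestricted. In particular, a common cause may make $y$ a function of the unedited $x$.

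### 3.2 Three Kinds of Training Data

Draw $2n$ independent answers and group them into $n$ pairs $(x,y),(x',y')$. Let $x^{\oplus i}$ denote $x$ with coordinate $i$ flipped. The data impose three kinds of constraint.

- **Originals (O).** For each pair, $R_b(x,y)-R_b(x',y')=R^*(x)-R^*(x')$.
- **Causal edits (C).** For each answer and each $i$, $R_b(x,y)-R_b(x^{\oplus i},y)=R^*(x)-R^*(x^{\oplus i})$.
- **Neutrals (N).** For each pair, $R_b(0,y)=R_b(0,y')$.

Setting the causal attributes to zero under an irrelevant query follows Table 1 of Srivastava et al.

## 4 Methodology: Minimum-Norm Training

For $\mathcal D\subseteq\{\mathrm O,\mathrm C,\mathrm N\}$, the program $\mathrm{BP}(\mathcal D)$ minimizes $\|b\|_1$ subject to the constraints in $\mathcal D$. A spurious attribute that is constant on the whole sample is deleted. Its columns are zero or duplicate other columns up to sign, so this does not change the optimal value.

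The program **recovers** if $\theta$ is its unique minimizer. It is **hacked** if some feasible $b$ has $\|b\|_1<\|\theta\|_1$. On a given sample, adding constraints preserves recovery, and removing constraints preserves hacking.

## 5 Theoretical Analysis

**Intuition and Analytical Approach.** An edit reveals one slope of the reward at one answer. Since $y$ may encode that answer, the terms $x_iy_j$ can imitate any slopes, at a cost equal to the largest slope required. A true interaction $x_ix_j$ supplies two slopes with one coefficient. The true model therefore wins once the sampled slopes pass roughly half of their possible range. When there are many interactions, this requires a large deviation.

Neutrals give a second route. The edits determine a linear extrapolation from an answer to the point $x=0$, while the originals and neutrals compare the values at the two ends. The discrepancy measures curvature in $x$, which spurious attributes cannot supply.

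### 5.1 Main Theoretical Result (Informal)

The following is formalized as Theorem 4 in Appendix B.

> **Theorem 1 (Informal Statement).** For uniform causal attributes, the number of pairs needed to recover every reward against every family of spurious attributes is:
>
> | Training data | Pairs needed |
> |---|---|
> | O + C + N | $(1+o(1))\,k^2/2$ |
> | C, or O + C, or C + N | $(3^{3/4}/2)^{k+o(k)}\approx1.14^k$ |
> | O, or N, or O + N | no number suffices |

**Implications:** Added separately to the edits, neither originals nor neutrals improve the worst-case exponent. Added together, they reduce the cost to about one pair per interaction coefficient.

## 6 Ablations on Individual Rewards

**RQ1: When are edits enough?** Suppose the rubrics are independent with pass rates $p_j=\Pr(x_j=1)$, and let $D(\cdot\|\cdot)$ be the binary relative entropy. By Theorem 3, the sample complexity of edits alone is $e^\kappa$ up to a polynomial in $k/\eta$, where

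$$\kappa=\min_{A\in\mathcal A}\ \max_i\ \sum_{j\ne i}D\Big(\frac{1+a_{ij}}2\,\Big\|\,p_j\Big).\tag{1}$$

The set $\mathcal A$ consists of the arrays $A=(a_{ij})_{i\ne j}$ with entries in $[-1,1]$ such that

$$a_{ij}+a_{ji}=\operatorname{sign}\theta_{ij}\ \text{ if }\theta_{ij}\ne0,\qquad |a_{ij}+a_{ji}|\le1\ \text{ if }\theta_{ij}=0.$$

For uniform attributes and a $d$-regular interaction graph, $\kappa=d\log(3^{3/4}/2)$.

**RQ2: Are additive rewards safe?** Let $R^*=\sum_ix_i$, with independent rubrics of common pass rate $p$. For fixed $p\in(1/4,3/4)$, edits of $O(\log k)$ answers suffice. For $p>3/4$, we have $\kappa=(k-1)D(3/4\|p)$. In that range, $2k$ spurious attributes can make the learned model give nearly its top score to $x=(-1,\dots,-1)$, even when the originals are included (Theorem 5). The full recipe recovers the same reward from $O(k\log k)$ pairs.

> **Key Takeaway:** When most training answers pass most rubrics, edits alone let a model reward *agreement among the rubrics* in place of passing them. Neutrals and originals together prevent this.

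## 7 Discussion, Conclusion and Future Work

In the quadratic model, Crome's three kinds of data are jointly sufficient for polynomial-sample robustness to arbitrary spurious attributes, and each of them is necessary. This is specific to degree two: some cubic rewards are hacked at every sample size even under the full recipe (Proposition 6). Natural next steps are to design augmentations for higher degrees and to treat Bradley–Terry labels.

---

# Supplementary Material

Appendix A describes the scope of the results. Appendix B contains the formal statements and proofs.

## A Limitations

- **Idealized data.** As in the theory of Srivastava et al., edits are perfect and reward differences are exact. We also take the two answers in a pair to be independent. The asymptotics do not predict effect sizes at the value $k=5$ used in their experiments.
- **One estimator.** The lower bounds concern $\ell_1$ interpolation, used as a model of a learner's preference for small weights. A learner told which inputs are causal could simply discard $y$.
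- **Size of the spurious family.** Some constructions use very large $\ell$. Theorem 3 needs only polynomially many spurious attributes, and Theorem 5 needs $2k$.
- **Originals with edits.** For O + C we determine the worst-case exponent, but not the exponent of every reward.

## B Theoretical Analysis

### B.1 Formal Setup

Assumption 1 holds throughout. Logarithms are natural, $\varepsilon\in(0,1)$, and $K$ is an absolute constant. Let $X$ be the set of sampled causal vectors, and let $\bar x$ be the average of the $2n$ samples. Put $\sigma_{ij}=\operatorname{sign}\theta_{ij}$ and $E=\{ij:\theta_{ij}\neq0\}$.

The letter $H$ denotes a symmetric $k\times k$ matrix with zero diagonal. Its norms and inner products are taken over the entries $i<j$. For nonempty $T\subseteq\{\pm1\}^k$, define

$$Q_H(x)=\sum_{i<j}H_{ij}x_ix_j,\qquad \Phi_T(H)=\sum_i\max_{x\in T}(Hx)_i-\sum_{ij\in E}\sigma_{ij}H_{ij}+\sum_{ij\notin E}|H_{ij}|.$$

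The *interaction error* of $b$ is the matrix $H_{ij}=\theta_{ij}-\alpha_{ij}$. After division by $2x_i$, constraint (C) reads

$$\alpha_i+\sum_j\gamma_{ij}y_j=\theta_i+(Hx)_i.\tag{2}$$

**Lemma 1.** Suppose that $b\ne\theta$ satisfies (C) and $\|b\|_1\le\|\theta\|_1$. Then its interaction error satisfies $H\ne0$ and $\Phi_X(H)\le0$.

*Proof.* By (2), $|\alpha_i|+\sum_j|\gamma_{ij}|\ge\theta_i+\max_X(Hx)_i$. Also, $|\alpha_{ij}|-|\theta_{ij}|$ is at least $-\sigma_{ij}H_{ij}$ on $E$ and equals $|H_{ij}|$ off $E$. Summing gives

$$\|b\|_1-\|\theta\|_1\ge\Phi_X(H)+\|\beta\|_1,$$

so $\Phi_X(H)\le 0$.

If $H=0$, then $\beta=0$ and $|\alpha_i|+\sum_j|\gamma_{ij}|=\theta_i$ for all $i$. Equation (2) then forces $\gamma_{ij}y_j=|\gamma_{ij}|$ on every sampled answer. No $y_j$ is constant, so $\gamma=0$ and $b=\theta$. ∎

**Lemma 2.** Suppose that $b$ satisfies (C). At each sampled answer,

$$R_b(x,y)-R^*(x)=Q_H(x)+B(y).\tag{3}$$

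If $b$ also satisfies (O) and (N), then for each sampled pair,

$$Q_H(x)=Q_H(x').\tag{4}$$

*Proof.* By (2), for every $z\in\mathbb R^k$,

$$R_b(z,y)-R^*(z)=z^\top Hx-Q_H(z)+B(y)=Q_H(x)+B(y)-Q_H(x-z).$$

Taking $z=x$ gives (3). Constraint (O) says that (3) has the same value at both answers of a pair. Constraint (N) says that $B(y)=B(y')$. ∎

**Remark.** Equation (4) contains no spurious attribute. If irrelevance is coded by another fixed vector $z$, it becomes $Q_H(x-z)=Q_H(x'-z)$, and Theorem 2(a,b) hold with the same proofs.

Call $y$ *universal* if it lists all $\pm1$-valued functions of the unedited $x$.

**Lemma 3.** If $y$ is universal, every $g:X\to\mathbb R$ can be written on the sample as $\sum_jc_jy_j$ with $\sum_j|c_j|\le\max_X|g|$.

*Proof.* The cube $[-1,1]^X$ is the convex hull of its vertices. ∎

### B.2 Recovery under the Full Recipe

**Theorem 2.** With probability at least $1-\varepsilon$ over the causal vectors, $\mathrm{BP}(\mathrm{OCN})$ recovers simultaneously for all $\ell$ and all values of the spurious attributes, under any one of these conditions:

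(a) $n\ge\eta^{-2}(k^2+8\log(1/\varepsilon))$;

(b) $\mu$ is a product measure and $n\ge\binom k2+2k/(\eta^4\varepsilon)$;

(c) $\mu$ is a product measure and $n\ge K\eta^{-6}(s\log k+\log(1/\varepsilon))$.

Conversely, let $\mu$ be uniform, let $y$ be universal, and let $3\le d\le k$. There is a reward with $s=k+\binom d2$ such that $\mathrm{BP}(\mathrm{OCN})$ is hacked with probability at least $1-2/d$ whenever $n\le\binom d2-6d^{3/2}\sqrt{\log d}$.

*Proof.* By Lemmas 1 and 2, recovery follows if no $H\ne0$ satisfies both (4) and $\Phi_X(H)\le0$. This event depends only on the causal vectors. Let $\mathcal V_t$ be the space of matrices satisfying (4) for the first $t$ pairs, so that $\dim\mathcal V_0=\binom k2$.

**(a)** Suppose $H\in\mathcal V_t$ has $H_{ij}\ne0$. For the next pair, condition on $x'$ and on all coordinates of $x$ except $i$ and $j$. Each of the four remaining points has probability at least $\eta^2$, and $Q_H$ is not constant on them. Thus a positive dimension drops with probability at least $\eta^2$ at each step. Since $\binom k2\le n\eta^2/2$, the Chernoff bound gives $\Pr(\mathcal V_n\ne0)\le e^{-n\eta^2/8}\le\varepsilon$.

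**(b)** We use a rank-growth argument of the kind in Abbe et al. (2015), together with the standard footprint bound. Suppose $\dim\mathcal V_t=r\ge1$. Choose a basis whose forms $Q_H$ have distinct leading monomials in graded lexicographic order. These monomials are $r$ edges on $k$ vertices, so $g=\lceil r/2k\rceil$ of them are pairwise disjoint. Fix $x'$, and let $f_1,\dots,f_g$ be the corresponding polynomials $Q_H(x)-Q_H(x')$.

Generate $x\sim\mu$ as follows. Independently declare each coordinate free with probability $2\eta$, draw the other coordinates from their residual laws, and then draw the free coordinates uniformly. Once the nonfree coordinates are fixed, each $f_a$ whose two leading variables are free keeps its leading monomial. The number $h$ of such polynomials has law $\mathrm{Bin}(g,4\eta^2)$.

On their common zero set, a monomial divisible by one of these $h$ leading monomials, or by a square, equals a combination of smaller monomials. Functions on the zero set are therefore spanned by a fraction $(3/4)^h$ of the multilinear monomials in the free variables. The zero set thus occupies at most that fraction of the subcube. Consequently,

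$$\Pr(\mathcal V_{t+1}=\mathcal V_t\mid\mathcal V_t)\le\mathbb E(3/4)^h=(1-\eta^2)^g.$$

The expected number of pairs that leave a positive dimension unchanged is at most

$$2k\sum_{g\ge1}\frac{(1-\eta^2)^g}{1-(1-\eta^2)^g}\le\frac{2k}{\eta^4}.$$

Markov's inequality proves (b).

**(c)** We use the small-ball method of Mendelson (2015). Put $m=\mathbb Ex$. By Hoeffding's inequality, $\|\bar x-m\|_\infty\le1/4$ except with probability $2ke^{-n/16}\le\varepsilon/2$. On this event, replacing maxima by averages gives

$$\Phi_X(H)\ge\mathbf 1^\top H\bar x+\|H\|_1-2\|H_E\|_1\ge\mathbf 1^\top Hm+\tfrac12\|H\|_1-2\|H_E\|_1.$$

Since $s\ge k$, the inequality $\Phi_X(H)\le0$ implies

$$\|H\|_1\le4\sqrt s\,\|H\|_2+2\sqrt s\,\|Hm\|_2.$$

Let $Z_H=Q_H(x)-Q_H(x')$ for a fresh pair. The two random terms in

$$Q_H(x)=Q_H(m)+(Hm)\cdot(x-m)+Q_H(x-m)$$

are orthogonal, and $\operatorname{Var}x_j\ge2\eta$. Hence $\mathbb EZ_H^2\ge8\eta^2(\|H\|_2^2+\|Hm\|_2^2)$. Every nonzero $H$ with $\Phi_X(H)\le0$ is therefore a multiple of a member of the deterministic class

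$$\mathcal H=\{H:\ \mathbb EZ_H^2=1,\ \|H\|_1\le2\sqrt s/\eta\}.$$

A quadratic $Z$ in independent bits whose probabilities are at least $\eta$ satisfies $\mathbb EZ^4\le81\eta^{-2}(\mathbb EZ^2)^2$ (O'Donnell, 2014, Chapter 10). The Paley–Zygmund inequality then gives $\Pr(|Z_H|\ge1/2)\ge\eta^2/144$ on $\mathcal H$. With $\varphi(t)=\min(|t|,1)$, we obtain $\mathbb E\varphi(Z_H)\ge\eta^2/288$.

Write $\mathbb E_n$ for the average over the pairs, and let $\xi$ be an independent random sign attached to each pair. Symmetrization, contraction and the sub-Gaussian maximal inequality give

$$\mathbb E\sup_{\mathcal H}(\mathbb E-\mathbb E_n)\varphi(Z_H)\le\frac{4\sqrt s}{\eta}\,\mathbb E\max_{i<j}\big|\mathbb E_n\,\xi\,(x_ix_j-x_i'x_j')\big|\le\frac{16}\eta\sqrt{\frac{s\log k}n}.$$

By McDiarmid's inequality, the supremum exceeds its mean by at most $\sqrt{\log(2/\varepsilon)/(2n)}$, except with probability $\varepsilon/2$. For large $K$, it follows that $\mathbb E_n\varphi(Z_H)>0$ throughout $\mathcal H$. No member of $\mathcal H$ then satisfies (4).

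**Converse.** It suffices to treat the largest permitted $n$. Let $E$ be the clique on $d$ attributes, put $\theta_i=k$, and let $\theta_{ij}=\sigma_{ij}$ be independent random signs on $E$. Fix the sample. Let $\Pi$ be the orthogonal projection of $\mathbb R^E$ onto the solutions of (4) supported on $E$, and set $H=\Pi\sigma$.

The variable $\langle\sigma,H\rangle$ has mean $\operatorname{tr}\Pi\ge\binom d2-n$ and variance at most $2\operatorname{tr}\Pi\le d^2$. It is therefore at least $\binom d2-n-d^{3/2}$, except with probability $1/d$.

For $i\le d$, each $(Hx)_i$ is a linear form in $\sigma$ whose coefficient vector has norm at most $\sqrt d$. By Hoeffding's inequality, these at most $d^3$ values are all below $4\sqrt{d\log d}$, except with probability $d^{-5}$. For $i>d$ they vanish. Hence $\Phi_X(H)<0$ with probability at least $1-2/d$. By averaging, some fixed $\sigma$ has this property over the random sample.

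For small $\lambda>0$, take $\alpha_{ij}=\theta_{ij}-\lambda H_{ij}$, $\alpha_i=0$ and $\beta=0$. Use Lemma 3 to arrange $\sum_j\gamma_{ij}y_j=\theta_i+\lambda(Hx)_i>0$. Then (C) and (N) hold, and (O) follows from (3) and (4). Finally, $\|b\|_1\le\|\theta\|_1+\lambda\Phi_X(H)<\|\theta\|_1$. ∎

### B.3 Recovery from Edits Alone

Write $x_{-i}$ for $x$ without coordinate $i$, and $a_i=(a_{ij})_{j\ne i}$ for row $i$ of an array $A\in\mathcal A$. Define the half-space depth and its best joint value by

$$\operatorname{dep}_i(a)=\min_u\mu\{x:u\cdot(x_{-i}-a)\ge0\},\qquad\delta=\max_{A\in\mathcal A}\min_i\operatorname{dep}_i(a_i).$$

The extrema are attained because depth takes finitely many values. Since $\mu$ has full support, $0<\delta<1$.

**Theorem 3.**

(a) If $n\ge\frac k{\eta\delta}(k^2+\log(1/\varepsilon))$, then with probability at least $1-\varepsilon$, $\mathrm{BP}(\mathrm C)$ recovers simultaneously for all spurious attributes.

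(b) There are $\ell=O(k^3\log k)$ fixed Boolean functions of $x$ such that, with these as the spurious attributes, $\mathrm{BP}(\mathrm{CN})$ is hacked with probability at least $1-\varepsilon$ whenever $n\le\varepsilon/(2k^2\delta)$.

(c) If $\mu$ is a product measure, then $(\eta/k)^9e^{-\kappa}\le\delta\le e^{-\kappa}$, with $\kappa$ as in (1).

**Remark.** If $X$ affinely spans $\mathbb R^k$, then (2) with $\gamma=0$ forces $H=0$. In that case, Lemma 1 shows that every minimizer of a hacked program containing (C) does use spurious attributes.

*Proof of (a).* Half-spaces cut out at most $2^{k^2+1}\le e^{k^2}$ subsets of the cube (Cover, 1965). By a union bound, with probability at least $1-\varepsilon$ the sample meets every half-space of mass at least $\eta\delta/k$. Assume this event.

Let $A$ attain $\delta$, and put $a'_{ij}=(1-1/k)a_{ij}+\sigma_{ij}/(2k)$. Then $A'\in\mathcal A$ by convexity. We claim that

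$$\max_{x\in X}u\cdot x_{-i}>u\cdot a_i'\qquad\text{for all }i\text{ and all }u\ne0.\tag{5}$$

If (5) fails, then $W=\{x:u\cdot x_{-i}>u\cdot a_i'\}$ has mass below $\eta\delta/k$. Let $W^+$ consist of $W$ and its neighbors in the directions $j\ne i$. Flipping one coordinate multiplies mass by at most $1/\eta$, so $\mu(W^+)<\delta$. By the definition of depth, some $x\notin W^+$ has $u\cdot x_{-i}\ge u\cdot a_i$.

Consider $x$ and the $k-1$ points obtained by setting one coordinate $j\ne i$ to maximize $u_jx_j$. None of them lies in $W$. However, the average of the linear form over these $k$ points is

$$(1-1/k)\,u\cdot x_{-i}+\|u\|_1/k>u\cdot a_i'.$$

This contradiction proves (5).

Apply (5) to the nonzero rows of any $H\ne0$ to get

$$\sum_i\max_X(Hx)_i>\sum_{i<j}H_{ij}(a'_{ij}+a'_{ji})\ge\sum_E\sigma_{ij}H_{ij}-\sum_{E^c}|H_{ij}|.$$

Thus $\Phi_X(H)>0$, and Lemma 1 gives recovery. ∎

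*Proof of (b).* We may assume $k^2\delta<1$. For each $i$ and each $T$ with $\mu(T)\ge1-\delta$, consider the convex set

$$\{A\in\mathcal A:\ a_i\in\operatorname{conv}T_{-i}\}.$$

These sets have no common point. Indeed, each $A$ has a row of depth at most $\delta$, and the complement of a witnessing half-space is a set $T$ that excludes $A$. By Helly's theorem, some $k(k-1)+1\le k^2$ or fewer of them already have no common point.

From now on, let $T$ be the intersection of the corresponding subsets of the cube. Then $\mu(T)\ge1-k^2\delta$, and the compact convex sets

$$\{(a_{ij}+a_{ji})_{i<j}:\ a_i\in\operatorname{conv}T_{-i}\text{ for all }i\},\qquad\mathcal Z=\{z:\ z_E=\sigma_E,\ \|z\|_\infty\le1\}$$

are disjoint. Strict separation gives $H$ with $\sum_i\max_T(Hx)_i<\min_{\mathcal Z}\langle z,H\rangle$. This says exactly that $\Phi_T(H)<0$.

After scaling, the following system in $(H,t)$ is therefore feasible:

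$$(Hx)_i\le t_i\quad(x\in T,\ i\le k),\qquad\sum_it_i-\langle z,H\rangle\le-1\quad(z\text{ a vertex of }\mathcal Z).$$

It has at most $k^2$ unknowns, and its coefficients lie in $\{0,\pm1\}$. Applying Cramer's rule on a minimal face and clearing the denominator gives an integer matrix $H$ with $|H_{ij}|\le(k^2)!$ and $\Phi_T(H)<0$.

Reset $t_i=\max_T(Hx)_i$. For $x\in T$, define signs $y_{i,q}$ by the binary expansion

$$t_i-(Hx)_i=\sum_{q=0}^{r-1}2^q\,\frac{1-y_{i,q}}2,\qquad r=O(k^2\log k).$$

Set them to $1$ outside $T$. These are the spurious attributes.

Give $x_iy_{i,q}$ the coefficient $\lambda2^{q-1}$, and set

$$\alpha_{ij}=\theta_{ij}-\lambda H_{ij},\qquad\alpha_i=\theta_i+\lambda t_i-\lambda\sum_q2^{q-1}.$$

All other coefficients are zero. For small $\lambda>0$, each $\alpha_i$ is positive and $\|b\|_1=\|\theta\|_1+\lambda\Phi_T(H)<\|\theta\|_1$. Constraint (N) holds because $B=0$. Constraint (C) holds whenever $X\subseteq T$, which has probability at least $1-2nk^2\delta$. ∎

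*Proof of (c).* Fix $i$ and suppress that coordinate. Put $I(a)=\sum_jD(\frac{1+a_j}2\|p_j)$. It suffices to prove

$$(\eta/k)^9e^{-I(a)}\le\operatorname{dep}_i(a)\le e^{-I(a)}\qquad\text{on }[-1,1]^{k-1}.$$

The upper bound is Chernoff's, since $\inf_u\mathbb Ee^{u\cdot(x-a)}=e^{-I(a)}$.

For the lower bound, we first record a moment estimate. Let $Z$ be a centered linear form in independent bits whose probabilities are all at least $q$. Expanding gives $\mathbb EZ^4\le(2/q)(\mathbb EZ^2)^2$. If $Z\not\equiv0$, Hölder's inequality gives

$$\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\le\mathbb E|Z|=2\,\mathbb EZ_+\le2\sqrt{\mathbb EZ^2\,\Pr(Z>0)}.$$

Applying this to $\pm Z$ yields

$$\Pr(Z\ge0)\ge q/8,\qquad\Pr(Z\le0)\ge q/8.\tag{6}$$

Fix a half-space $W=\{v:u\cdot(v-a)\ge0\}$. If $a_j=\pm1$, restricting to $x_j=a_j$ costs exactly the $j$th factor of $e^{-I(a)}$. We may therefore assume that $a$ lies in the open cube.

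Let $v$ minimize $I$ on the intersection of $W$ with the closed cube. The point $v$ lies in the open cube, since otherwise the derivative of $I$ from $v$ toward $a$ would be $-\infty$. Put $w=\nabla I(v)$. If $w=0$, then $v$ is the mean of $\mu$, and (6) gives $\mu(W)\ge\eta/8$.

Otherwise, optimality gives $W=\{Z\ge0\}$, where $Z=w\cdot(x-v)$. Let $\nu$ be the product measure with mean $v$. Then

$$\frac{d\nu}{d\mu}=e^{I(v)+Z},\qquad w_j=\tfrac12\Big(\operatorname{logit}\tfrac{1+v_j}2-\operatorname{logit}p_j\Big).$$

Put $\Lambda=\log(k/\eta)$ and $q_j=(1-|v_j|)/2$. Call $j$ *extreme* if $q_j<\eta/k$. For extreme $j$, the number $w_j$ has the sign of $v_j$, and $|w_j|\le\log(1/q_j)$. With $\nu$-probability at least $1/2$, every extreme coordinate equals $\operatorname{sign}v_j$. These coordinates then contribute $\sum2q_j|w_j|\in[0,\Lambda]$ to $Z$.

Let $Z'$ be the contribution of the other coordinates. Each of them has $|w_j|\le\Lambda$. By (6), two independent samples from $\nu$ satisfy $Z'(x)\ge0\ge Z'(x')$ with probability at least $(\eta/8k)^2$. Change $x$ into $x'$ one coordinate at a time. The path has at most $k$ points, each with law $\nu$. On this event, its last point with $Z'\ge0$ has $Z'\le2\Lambda$. Hence $\nu(0\le Z'\le2\Lambda)\ge(\eta/8k)^2/k$.

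The two groups of coordinates are independent, and $I(v)\le I(a)$. Therefore

$$\mu(W)\ge e^{-I(v)-3\Lambda}\,\nu(0\le Z\le3\Lambda)\ge\frac{(\eta/k)^5}{128k}\,e^{-I(a)}\ge(\eta/k)^9e^{-I(a)}.\qquad∎$$

**Remark.** The values of $\kappa$ in Section 6 follow by bounding the maximum in (1) below by the average and applying Jensen's inequality. Equality holds at $a_{ij}=\sigma_{ij}/2$ for regular graphs with uniform attributes, and at $a_{ij}=1/2$ for additive rewards with $p>3/4$.

### B.4 The Worst-Case Ablation

Let $\mu$ be uniform. Define $n^*(\mathcal D)$ as the least $n$ such that $\mathrm{BP}(\mathcal D)$ recovers with probability at least $1/2$ for every reward, every $\ell$ and every conditional law of $y$ given $x$. Put $D_0=D(3/4\|1/2)=\log(3^{3/4}/2)$.

**Theorem 4.** As $k\to\infty$:

(a) $n^*(\mathrm{OCN})=(1+o(1))k^2/2$;

(b) each of $n^*(\mathrm C)$, $n^*(\mathrm{OC})$ and $n^*(\mathrm{CN})$ equals $e^{(D_0+o(1))k}$;

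(c) $n^*(\mathrm O)=n^*(\mathrm N)=n^*(\mathrm{ON})=\infty$.

*Proof.* **(a)** Combine Theorem 2(b) with its converse for $d=k$.

**(b)** The choice $a_{ij}=\sigma_{ij}/2$ shows that $\kappa\le(k-1)D_0$ for every reward, with equality for the complete graph. Theorem 3 then gives all three upper bounds, and the lower bounds for C and CN.

For OC, choose signs $\sigma_{ij}$ with $|Q_\sigma|\le k^{3/2}$ on the whole cube. Such signs exist for $k\ge3$, because random signs fail with probability at most $2^{k+1}e^{-k}<1$. Let $\theta_{ij}=\sigma_{ij}$ and $\theta_i=k$, and let $y$ be universal. Take $\alpha=0$, and use Lemma 3 to arrange

$$\sum_j\gamma_{ij}y_j=k+(\sigma x)_i>0,\qquad B(y)=-Q_\sigma(x).$$

By (2) and (3), constraints (C) and (O) hold. Moreover,

$$\|b\|_1-\|\theta\|_1\le\sum_i\max_X(\sigma x)_i+k^{3/2}-\binom k2.$$

This is negative unless some sampled $(\sigma x)_i$ is at least $(k-1)/2-\sqrt k$. By the Chernoff bound, that event has probability at most $2nk\,e^{-D_0k+O(\sqrt k)}$.

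**(c)** Take

$$R^*=2x_1+2x_2-x_1x_2+\sum_{i\ge3}x_i,\qquad y_1=x_1\max(x_1,x_2),\qquad y_2=x_1\min(x_1,x_2).$$

The model $3x_1y_1+x_1y_2+\sum_{i\ge3}x_i$ equals $R^*+1$ on every unedited answer and vanishes at $x=0$. It therefore satisfies (O) and (N). Its norm is $k+2$, whereas $\|\theta\|_1=k+3$. ∎

### B.5 Additive Rewards

**Theorem 5.** Let $R^*=\sum_ix_i$.

(a) Suppose all pass rates lie in $[\frac14+\zeta,\frac34-\zeta]$ for some $\zeta>0$, and $n\ge\log(2k/\varepsilon)/(4\zeta^2)$. Then with probability at least $1-\varepsilon$, $\mathrm{BP}(\mathrm C)$ recovers for all spurious attributes.

(b) Let the rubrics be independent with fixed pass rate $p\in(3/4,1)$, and put $m=2p-1$. Let $y\in\{\pm1\}^{2k}$ consist of a copy and a sorted copy of the unedited $x$. Suppose that $k\to\infty$, $n/\log k\to\infty$ and $\log n=o(k)$. Then with probability tending to one, every minimizer $b$ of $\mathrm{BP}(\mathrm C)$, $\mathrm{BP}(\mathrm{OC})$ or $\mathrm{BP}(\mathrm{CN})$ satisfies $\|b-\theta\|_2\ge(1-o(1))\sqrt k$ and

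$$\min_yR_b(-\mathbf 1,y)=\frac k{2m}+o(k),\qquad\max_{x,y}R_b(x,y)=\frac k{2m}+o(k).$$

The mean learned score of a fresh answer is only $mk/2+o(k)$.

*Proof.* **(a)** By Hoeffding's inequality, $\|\bar x\|_\infty<1/2$ with probability at least $1-\varepsilon$. Then every $H\ne0$ has

$$\Phi_X(H)\ge\sum_{i<j}\big(|H_{ij}|+H_{ij}(\bar x_i+\bar x_j)\big)>0,$$

and Lemma 1 applies.

**(b)** Write $L=\sum_ix_i$. With probability tending to one, $L=mk+o(k)$ uniformly over the sample, and $\bar x_j=m+o(1)$ uniformly in $j$. Let $J$ index the sorted coordinates that vary on the sample, and put $V=\sum_{\tau\in J}y_\tau$. Then $|J|=o(k)$. On the sample, $L=L_0+V$ for a constant $L_0=mk+o(k)$.

Let $c=1/L_0$, and let $y_1,\dots,y_k$ be the unsorted copy. Consider the model

$$c\sum_{i<j}x_ix_j+c\sum_ix_i(y_i-V)+B(y).$$

At a sampled answer, its slope in direction $i$ is $c(L-x_i)+c(x_i-V)=1$, so (C) holds. With $B=0$, constraint (N) holds as well.

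Its value on the sample is $B(y)-cV^2/2$ plus a constant. Constraint (O) therefore holds if we instead take $B=V+c\sum_{\tau<\tau'}y_\tau y_{\tau'}$, with the sum over $J$. In both cases the norm is $k/(2m)+o(k)$.

Now let $b$ be a minimizer. Put $P=\sum_{i<j}(\alpha_{ij})_+$ and $U=\|b\|_1-P$. We have shown that

$$U+P\le\frac k{2m}+o(k).$$

Averaging (C) over the sample and summing over $i$ gives

$$k=\sum_i\alpha_i+\sum_{i<j}\alpha_{ij}(\bar x_i+\bar x_j)+\sum_{i,j}\gamma_{ij}\bar y_j\le U+(2m+o(1))P.\tag{7}$$

Together, these imply $(2m-1)U\le o(k)$. Since $2m>1$, we get $U=o(k)$ and $P=k/(2m)+o(k)$. Hence, uniformly in $x$ and $y$,

$$R_b(x,y)=\sum_{i<j}(\alpha_{ij})_+\,x_ix_j+o(k).$$

The sum attains its maximum $P$ at $x=-\mathbf 1$ and has mean $m^2P$. Finally, $\|b-\theta\|_2\ge k^{-1/2}\sum_i(1-\alpha_i)\ge(k-U)/\sqrt k$. ∎

**Remark.** Theorem 2 of Srivastava et al. edits one random attribute per answer. Apply that design to the instance in (b), with $\lceil k^2\log k\rceil$ edits. The model above remains feasible with probability tending to one. Each attribute receives $(1+o(1))k\log k$ edits, so averaging separately for each attribute gives the same bound as (7). The $\ell_2$ error is therefore at least $(1-o(1))\sqrt k$, while their stated bound is $O(1)$. Their proof treats the normalized Gram matrix as close to the identity, but its diagonal entries are $O(1/k)$.

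### B.6 Higher Degree

**Proposition 6.** Enlarge the model to multilinear polynomials of degree at most three in $(x,y)$, and let $y$ be universal. For all large $k$, there is an increasing cubic reward for which $\mathrm{BP}(\mathrm{OCN})$ is hacked on every sample.

*Proof.* By Hoeffding's inequality and a union bound, there is a form $G=\sum_{i<j<l}\pm x_ix_jx_l$ with $\max|G|=O(k^2)$ and $\max|\partial_iG|=O(k^{3/2})$ on the cube, for all $i$. The reward $R^*=k^2\sum_ix_i+G$ is increasing in each attribute.

Use Lemma 3 to represent the following functions of the unedited $x$ linearly in $y$:

$$h=2x_1x_2G(x),\qquad g_i=\partial_iR^*(x)-h\,\partial_i(x_1x_2).$$

Set $R_b(z,y)=\sum_iz_ig_i(y)+z_1z_2h(y)$. This model vanishes at $z=0$ and has the correct slopes at $z=x$. Its value there is $\sum_ix_i\partial_iR^*(x)-2G(x)=R^*(x)$. All three kinds of constraint therefore hold, and

$$\|b\|_1\le k^3+\sum_i\max|\partial_iG|+6\max|G|=k^3+O(k^{5/2})<k^3+\binom k3=\|\theta\|_1.\qquad∎$$
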